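# A Short Proof of the Functional Limit Law for Empirical Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arenas-Velilla, Munk and Rodríguez recently stated a Gaussian limit law for the empirical entropic optimal transport (EOT) plan indexed by a class of kernels. We give a short proof, valid for bounded measurable costs on any Polish space. It uses one perturbation inequality, a geometric series and a symmetrization step. The Donsker hypothesis of the original theorem, as printed, forces purely atomic marginals, and under its customary reading the theorem is false. We prove the printed statement in full and replace the Hölder part of that hypothesis by a necessary and sufficient condition. In particular, we obtain the uniform limit law of colocalization curves for arbitrary marginals.

***Keywords*** Colocalization analysis; entropic optimal transport; limit laws; symmetrization; U-processes.

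***MSC 2020 subject classification*** Primary: 62G20, 62E20. Secondary: 60F17.

## 1 Introduction

#### Entropic optimal transport and its plan

Entropic regularization has made optimal transport a routine tool of data analysis (Cuturi, 2013), and inference with it requires the limit law of the estimated plan. Let $\mu,\nu$ be Borel probability measures on a Polish space $\mathcal X$, let $c:\mathcal X^2\to[0,\infty)$ be bounded and Borel, and fix $\lambda>0$. The *EOT plan* $\pi=\pi^\lambda_{\mu,\nu}$ is the unique minimizer of
$$\gamma\mapsto\int c\,d\gamma+\lambda\operatorname{KL}(\gamma\,|\,\mu\otimes\nu)$$
among the couplings of $\mu$ and $\nu$.

We use only one fact about this problem (Nutz, 2021, Theorem 4.2; see also González-Sanz and Hundrieser, 2023, Section 2). Write $(f\oplus g)(x,y)=f(x)+g(y)$. There are bounded Borel *potentials* $f,g$ such that, for all $x,y\in\mathcal X$,
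$$\frac{d\pi}{d\mu\otimes\nu}=\xi:=e^{(f\oplus g-c)/\lambda},\qquad\int\xi(x,\cdot)\,d\nu=1=\int\xi(\cdot,y)\,d\mu.\tag{1}$$

#### The EOT plan as a stochastic process

A *kernel* is a bounded Borel function $u$ on $\mathcal X^2$. The *EOT kernel function* is $\Phi(\mu,\nu)(u)=\int u\,d\pi^\lambda_{\mu,\nu}$. The leading example is the colocalization curve
$$\varphi(\mu,\nu)(t)=\Phi(\mu,\nu)(\mathbf 1_{\{c\le t\}}),\qquad t\in[0,\|c\|_\infty],$$
which Klatt et al. (2020) introduced to measure the proximity of protein assemblies.

Let $\mu_m,\nu_n$ be the empirical measures of independent i.i.d. samples $X_1,\dots,X_m\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$. We study
$$Z=r\,\big(\Phi(\mu_m,\nu_n)-\Phi(\mu,\nu)\big),\qquad r=\sqrt{\frac{mn}{m+n}},$$
as an element of $\ell^\infty(\mathcal F)$, where $\mathcal F$ is a class of kernels. The dependence on $(m,n)$ is usually suppressed.

### 1.1 Main contributions

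The weak convergence of $Z$ is the main theorem (Theorem 3) of Arenas-Velilla, Munk and Rodríguez (2026), cited below as [AMR]. Their proof differentiates the potentials through the implicit function theorem on a space of Radon measures. It relies on a Fredholm invertibility result and ends with the functional delta method.

We need none of these tools, because we never expand the potentials. Instead we subtract from $u$ a suitable additive function $a\oplus b$. Its integral is exactly linear in the marginals, and one inequality shows that the rest of $u$ contributes only at second order.

The result, Theorem 4, contains the theorem of [AMR] as printed, with the same limit, and needs neither local compactness nor a continuous cost. One hypothesis of [AMR] has a second natural reading, under which their statement is false (Example 3). Theorems 4 and 6 identify exactly what must then be added.

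### 1.2 Theory

We write $\eta(\phi)=\int\phi\,d\eta$, $\|z\|_{\mathcal G}=\sup_{u\in\mathcal G}|z(u)|$ and $\|\eta\|_{\rm TV}=\sup_{|\phi|\le1}|\eta(\phi)|$. The samples are the coordinates of a product space. The symbols $o_P$ and $O_P$ refer to outer probability, and $\rightsquigarrow$ is weak convergence to a tight limit. By $\mathbb G^\mu,\mathbb G^\nu$ we denote independent $\mu$- and $\nu$-Brownian bridges, indexed by bounded Borel functions.

The two conditional expectations under $\pi$ are
$$Au(x)=\int u(x,y)\xi(x,y)\,d\nu(y),\qquad Bu(y)=\int u(x,y)\xi(x,y)\,d\mu(x).$$
They also act on functions of $x$ or of $y$ alone, viewed as kernels. Put $\mathcal F_\mu=A\mathcal F$ and $\mathcal F_\nu=B\mathcal F$. We compare $Z$ with two processes that do not involve the empirical plan:
$$U(u)=r\,(\mu_m\otimes\nu_n-\mu\otimes\nu)(u\xi),\qquad D(u)=r\,\big((\mu_m-\mu)\otimes(\nu_n-\nu)\big)(u\xi).$$

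The following assumptions will be referred to by label.

- **(Cst)** $\mathcal X$ is Polish and $c\ge0$ is bounded and Borel.
- **(Bal)** $m,n\to\infty$ along a sequence with $m/(m+n)\to\tau\in(0,1)$.
- **(Bnd)** $\sup_{u\in\mathcal F}\|u\|_\infty<\infty$.
- **(Mar)** $\mathcal F_\mu$ is $\mu$-Donsker and $\mathcal F_\nu$ is $\nu$-Donsker.
- **(Dnk)** (Mar) holds, and for some $s>0$ the class $\mathcal C^s_{\rm b}(\mathcal X)_1$ of all $s$-Hölder functions $\phi$ with $\|\phi\|_\infty\le1$ is Donsker for $\mu$ and for $\nu$.
- **(Neg)** $\|D\|_{\mathcal F}=o_P(1)$.

The hypotheses of [AMR] are (Cst), (Bal), (Bnd) and (Dnk), together with local compactness of $\mathcal X$ and continuity of $c$.

### 1.3 Related work

Limit laws for the plan were obtained by Klatt et al. (2020) on finite spaces and by Hundrieser et al. (2021) on countable spaces. For smooth costs, see González-Sanz et al. (2022) and Goldfeld et al. (2024). Apart from [AMR], the closest result is the central limit theorem of González-Sanz and Hundrieser (2023) for a single kernel and a bounded cost. They prove it by linearizing the potentials in empirical $L^2$ norms. We do not use their theorem, and we recover it as the case where $\mathcal F$ has one element.

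Several of our ingredients are borrowed. The $L^2$ stability estimate in Lemma 8 is the strong concavity argument of Rigollet and Stromme (2025). Harchaoui et al. (2020) subtract the same additive function when studying a different estimator, and the equations defining it are the "ACE equations" of Bickel et al. (1991). We solve them by Doeblin's minorization argument; González-Sanz and Hundrieser (2023, Lemma 2.3) use a related spectral gap. Symmetrization and the Paley–Zygmund comparison of moments are classical, as is the role of conditions like (Neg) for U-processes (Nolan and Pollard, 1988).

To our knowledge, the transfer from $U$ to $Z$ in Lemma 10, the counterexample and the necessity of (Neg) are new.

### 1.4 Outline of the paper

Section 2 discusses the assumptions and states the results. Section 3 records the consequence for confidence bands. The proofs are in Section 4.

## 2 Limit distribution of the empirical EOT kernel function

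The limit is most easily described through the following decomposition.

**Definition 1.** The *additive decomposition* of a kernel $u$ is
$$u=a_u\oplus b_u+w_u,\qquad Aw_u=0,\quad Bw_u=0,$$
with $a_u,b_u$ bounded and Borel.

By Lemma 9 it exists, and $(a_u,b_u)$ is unique up to adding opposite constants.

### 2.1 Assumptions

Conditions (Mar) and (Neg) follow from (Dnk). They also hold, whatever the marginals, for colocalization curves and for sufficiently smooth Hölder balls.

**Theorem 2.** *Assume (Cst), (Bal), (Bnd) and one of the following.*

1. *(Dnk) holds.*
2. *$\mathcal F=\{\mathbf 1_{\{c\le t\}}:t\in[0,\|c\|_\infty]\}$.*
3. *$\mathcal X\subset\mathbb R^l$ is compact and convex with nonempty interior, $s>l/2$, $c$ lies in the Hölder space $\mathcal C^s(\mathcal X^2)$, and $\mathcal F$ is bounded in the norm of that space.*

*Then (Mar) and (Neg) hold. In case 1, $\mu$ and $\nu$ are purely atomic.*

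The last assertion holds because the definition of $\mathcal C^s_{\rm b}(\mathcal X)_1$ in [AMR, Section 1.2], which we have kept, places no bound on the Hölder constant. The symbol customarily denotes the unit ball of the Hölder norm. With that meaning, (Dnk) no longer implies the limit law.

**Example 3.** Let $\mu=\nu$ be uniform on $\mathcal X=[0,1]$, where the unit ball of the Lipschitz norm is Donsker. Let $c\ge0$ be any continuous cost. Put $e_k(x)=(-1)^{\lfloor2^kx\rfloor}$ and
$$\mathcal F=\{u_k:k\ge1\},\qquad u_k(x,y)=e_k(x)e_k(y)/\xi(x,y).$$
Then (Bnd) holds, $\mathcal F_\mu=\mathcal F_\nu=\{0\}$ and $\pi(u_k)=0$.

The events "$e_k=1$ at all $m+n$ observations", $k\ge1$, are independent and have probability $2^{-(m+n)}$. Almost surely one of them occurs, and for that $k$ we have $\Phi(\mu_m,\nu_n)(u_k)\ge1/\|\xi\|_\infty$. Hence $\|Z\|_{\mathcal F}\ge r/\|\xi\|_\infty\to\infty$, and $Z$ has no weak limit.

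### 2.2 Asymptotic results

We first recall the form of the limit in [AMR]. Let $h^\mu,h^\nu$ be finite signed measures of total mass zero. The pair $(\dot f,\dot g)$, denoted there by $\psi'_{(\mu,\nu)}(h^\mu,h^\nu)$, solves the linearization of (1):
$$\dot f+A\dot g=-\lambda\int\xi(\cdot,y)\,dh^\nu(y),\qquad B\dot f+\dot g=-\lambda\int\xi(x,\cdot)\,dh^\mu(x).\tag{2}$$
By Lemma 9, this system has a bounded solution and determines $\dot f\oplus\dot g$. Set $\Phi'_{(\mu,\nu)}(h^\mu,h^\nu)=\mathcal I_1+\mathcal I_2$, where
$$\mathcal I_1(u)=\frac1\lambda\,\pi\big(u\,(\dot f\oplus\dot g)\big),\qquad\mathcal I_2(u)=(\mu\otimes h^\nu+h^\mu\otimes\nu)(u\xi).$$
Theorem 7 shows that this is the Hadamard derivative of $\Phi$ and that it simplifies to
$$\Phi'_{(\mu,\nu)}(h^\mu,h^\nu)(u)=h^\mu(a_u)+h^\nu(b_u).\tag{3}$$
The right-hand side also makes sense for Brownian bridges, which need not be measures.

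**Theorem 4 (Weak limit of the EOT kernel function).** *Assume (Cst), (Bal) and (Bnd). Assume also (Dnk) or, more generally, (Mar) and (Neg). Then, in $\ell^\infty(\mathcal F)$,*
$$\sqrt{\frac{mn}{m+n}}\,\big(\Phi(\mu_m,\nu_n)-\Phi(\mu,\nu)\big)\rightsquigarrow\Phi'_{(\mu,\nu)}\big(\sqrt{1-\tau}\,\mathbb G^\mu,\sqrt\tau\,\mathbb G^\nu\big).$$
*The limit is a tight version of the Gaussian process $u\mapsto\sqrt{1-\tau}\,\mathbb G^\mu(a_u)+\sqrt\tau\,\mathbb G^\nu(b_u)$.*

Combining this with part 2 of Theorem 2 gives Corollary 4 of [AMR], for arbitrary marginals.

**Corollary 5 (Colocalization curves).** *Assume (Cst) and (Bal). Then*
$$r\,\big(\varphi(\mu_m,\nu_n)-\varphi(\mu,\nu)\big)\rightsquigarrow\mathbb W\quad\text{in }\ell^\infty([0,\|c\|_\infty]),$$
*where $\mathbb W(t)$ is the limit in Theorem 4 evaluated at $\mathbf 1_{\{c\le t\}}$.*

Finally, (Neg) cannot be weakened.

**Theorem 6 (Necessity).** *Assume (Cst), (Bnd) and (Mar), and fix $\tau\in(0,1)$. If $Z$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight limit along every sequence satisfying (Bal), then (Neg) holds along every such sequence.*

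Thus, under either reading of (Dnk), Theorem 4 covers every case in which the assertion of [AMR] is true.

## 3 Statistical applications

Let $q$ be a continuity point of the distribution function of $\|\mathbb W\|_\infty$, with $\mathbf P(\|\mathbb W\|_\infty\le q)=1-\alpha$. By Corollary 5 and the continuous mapping theorem, the band $\varphi(\mu_m,\nu_n)\pm q/r$ contains the whole curve $\varphi(\mu,\nu)$ with probability tending to $1-\alpha$. This is the band proposed in [AMR]. We do not discuss the bootstrap estimation of $q$.

## 4 Supplementary material

Assumption (Cst) is in force throughout. We put $K=e^{2\|c\|_\infty/\lambda}$. The letter $C$ denotes constants that depend only on $K$ and on a uniform bound for the kernels considered.

#### Mathematical approach

Let $\pi'$ be the EOT plan of any other pair $(\mu',\nu')$. Since $\pi$ and $\pi'$ are couplings and $\pi(w_u)=0$,
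$$\pi'(u)-\pi(u)=(\mu'-\mu)(a_u)+(\nu'-\nu)(b_u)+\pi'(w_u).\tag{4}$$
Lemma 8 controls the last term, and Lemma 9 constructs the decomposition. Lemma 10 shows that $Z$ is uniformly small on a class whenever $U$ is. This gives both the finite-dimensional limits and tightness.

### 4.1 Weak convergence review

We quote one criterion (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.7 and Section 2.1.2). A sequence $V_j$ of bounded processes converges weakly in $\ell^\infty(T)$ to a tight limit if and only if its finite-dimensional distributions converge and it is *asymptotically equicontinuous* for some semimetric $\rho$ making $T$ totally bounded. The latter means that
$$\sup_{\rho(u,v)<\delta_j}|V_j(u)-V_j(v)|=o_P(1)\quad\text{whenever }\delta_j\downarrow0.$$
For the empirical process of an $\eta$-Donsker class, one may take $\rho(\phi,\phi')=\operatorname{Var}_\eta(\phi-\phi')^{1/2}$.

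We also use the Hoeffding decomposition
$$U(u)=r(\mu_m-\mu)(Au)+r(\nu_n-\nu)(Bu)+D(u),\qquad\mathbf E\,D(u)^2\le\frac{\|u\xi\|_\infty^2}{m+n}.\tag{5}$$
The identity follows by expanding the product in $D$. For the bound, note that $D(u)/r$ is the average of the $mn$ orthogonal variables $k(X_i,Y_j)$, where $k=u\xi-Au\oplus Bu+\pi(u)$ is an orthogonal projection of $u\xi$ in $L^2(\mu\otimes\nu)$.

Finally, for a random variable $S$ and $t>0$, the Cauchy–Schwarz inequality gives
$$\mathbf E S^2\le4t^2+(\mathbf E S^4)^{1/2}\,\mathbf P(|S|>2t)^{1/2}.\tag{6}$$

### 4.2 Differentiability result

**Theorem 7.** *Formula (3) holds. Under (Bnd), for all probability measures $\mu',\nu'$,*
$$\big\|\Phi(\mu',\nu')-\Phi(\mu,\nu)-\Phi'_{(\mu,\nu)}(\mu'-\mu,\nu'-\nu)\big\|_{\mathcal F}\le C\big(\|\mu'-\mu\|_{\rm TV}+\|\nu'-\nu\|_{\rm TV}\big)^2.$$
*In particular, $\Phi'_{(\mu,\nu)}$ is the Hadamard derivative of $\Phi$ for the total variation norm.*

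The norm on measures used in [AMR] is equivalent to this one under their hypotheses.

The proof needs two lemmas. Let $\xi'$ be the density (1) of the pair $(\mu',\nu')$, let $P'=\mu'\otimes\nu'$, and let $\|\cdot\|$ be the norm of $L^2(P')$. For a kernel $k$, define the seminorm $[k]$ by
$$[k]^2=\int\Big(\int k\,d\nu'\Big)^2d\mu'+\int\Big(\int k\,d\mu'\Big)^2d\nu'.$$

**Lemma 8.** *We have $K^{-1}\le\xi\le K$ and $\|\xi'-\xi\|\le K^2[\xi-1]$. Moreover, for every kernel $u$,*
$$|\pi'(u)-P'(u\xi)|\le K\,[u\xi]\,[\xi-1]+K^3\|u\|_\infty[\xi-1]^2.\tag{7}$$

*Proof.* The potentials cancel in the ratio of $\xi(x,y)\xi(x',y')$ to $\xi(x,y')\xi(x',y)$, so this ratio lies in $[K^{-1},K]$. Integrating both products in $(x',y')$ against $\mu\otimes\nu$ gives $K^{-1}\le\xi\le K$. The same bounds hold for $\xi'$.

Put $\theta=\log\xi'-\log\xi$. Taylor's formula for the exponential gives
$$K^{-1}\theta^2\le(\xi'-\xi)\theta,\qquad|\xi'-\xi|\le K|\theta|,\qquad|\xi'-\xi-\xi\theta|\le K\theta^2.$$
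By (1), $\theta=\theta_1\oplus\theta_2$, and we may take $\nu'(\theta_2)=0$. Then $\|\theta\|^2=\mu'(\theta_1^2)+\nu'(\theta_2^2)$, so Cauchy–Schwarz yields $|P'(k\theta)|\le[k]\,\|\theta\|$ for every kernel $k$. Since $[\xi'-1]=0$,
$$K^{-1}\|\theta\|^2\le P'\big((\xi'-\xi)\theta\big)=P'\big((1-\xi)\theta\big)\le[\xi-1]\,\|\theta\|.$$
Hence $\|\theta\|\le K[\xi-1]$. It remains to note that $\|\xi'-\xi\|\le K\|\theta\|$ and
$$|P'(u(\xi'-\xi))|\le[u\xi]\,\|\theta\|+K\|u\|_\infty\|\theta\|^2.\qquad\square$$

**Lemma 9.** *Let $p(x),q(y)$ be bounded Borel functions with $\mu(p)=\nu(q)$. The system*
$$a+Ab=p,\qquad Ba+b=q$$
*has a bounded Borel solution $(a(x),b(y))$, unique up to adding opposite constants. In particular, every kernel $u$ has an additive decomposition with $\|a_u\|_\infty,\|b_u\|_\infty\le3K\|u\|_\infty$.*

*Proof.* If $\mu(\phi)=0$, then $\mu(AB\phi)=0$ and $B\phi=\int\phi\,(\xi-K^{-1})\,d\mu$. As $\xi\ge K^{-1}$, it follows that $\|AB\phi\|_\infty\le(1-K^{-1})\|\phi\|_\infty$. Since $\mu(p-Aq)=0$, the formulas
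$$a=\sum_{j\ge0}(AB)^j(p-Aq),\qquad b=q-Ba$$
define a solution, with $\|a\|_\infty\le K\|p-Aq\|_\infty$.

If $p=q=0$, any bounded solution has $a=ABa$. The contraction then forces $a-\mu(a)=0$, and so $b=-a$ is constant. For the last assertion, take $p=Au$ and $q=Bu$. $\square$

*Proof of Theorem 7.* The functionals $\mathcal I_1$ and $\mathcal I_2$ are linear in $u$, with
$$\lambda\,\mathcal I_1(u)=\mu(\dot f\,Au)+\nu(\dot g\,Bu),\qquad\mathcal I_2(u)=h^\mu(Au)+h^\nu(Bu).$$
Both vanish at $w_u$. For a function $a$ of $x$, (2) gives $\mathcal I_1(a)=\lambda^{-1}\mu\big(a(\dot f+A\dot g)\big)=-h^\nu(Ba)$. Hence $(\mathcal I_1+\mathcal I_2)(a)=h^\mu(a)$. Functions of $y$ are treated symmetrically, and (3) follows. By Lemma 9, (3) defines a bounded linear map into $\ell^\infty(\mathcal F)$.

By (4), the remainder is $\pi'(w_u)$. Let $\delta=\|\mu'-\mu\|_{\rm TV}+\|\nu'-\nu\|_{\rm TV}$. Each of the kernels $k=w_u\xi$ and $k=\xi-1$ integrates to zero in $x$ under $\mu$ and in $y$ under $\nu$. We may therefore integrate against $\mu'-\mu$ and $\nu'-\nu$ to get $[k]\le\delta\|k\|_\infty$ and $|P'(k)|\le\delta^2\|k\|_\infty$. Now (7) gives $|\pi'(w_u)|\le C\delta^2$. $\square$

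### 4.3 Donsker property and negligibility

We use two standard results. A class is $\eta$-Donsker if $\int_0^1\sqrt{\log N_{[\,]}(\varepsilon)}\,d\varepsilon<\infty$, where $N_{[\,]}$ denotes its $L^2(\eta)$ bracketing numbers (van der Vaart, 1998, Theorem 19.5). For $\mathcal X$ as in part 3 of Theorem 2, balls of $\mathcal C^s(\mathcal X)$ have sup-norm entropy $O(\varepsilon^{-l/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). They are thus Donsker for every $\eta$ when $s>l/2$.

*Proof of Theorem 2.* **Part 1.** Given two disjoint compact sets, some member of $\mathcal C^s_{\rm b}(\mathcal X)_1$ equals $1$ on the first and $-1$ on the second. One takes a Lipschitz cutoff if $s\le1$ and a smooth cutoff if $s>1$. By the Hahn decomposition and inner regularity, the supremum of $|\eta(\phi)|$ over this class is $\|\eta\|_{\rm TV}$.

So (Dnk) gives $\|\mu_m-\mu\|_{\rm TV}=O_P(m^{-1/2})$ and $\|\nu_n-\nu\|_{\rm TV}=O_P(n^{-1/2})$. Consequently
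$$\|D\|_{\mathcal F}\le Cr\,\|\mu_m-\mu\|_{\rm TV}\|\nu_n-\nu\|_{\rm TV}=o_P(1).$$
The non-atomic part of $\mu$ has mass at most $\|\mu_m-\mu\|_{\rm TV}$, so it vanishes. The same holds for $\nu$.

**Part 2.** Fix an integer $N\ge1$. For $j=1,\dots,N$, consider the $u\in\mathcal F$ with $(j-1)/N\le\pi(u)\le j/N$, discarding $j$ if there are none. Let $u_j^-$ and $u_j^+$ be their pointwise infimum and supremum. These are limits of monotone sequences of such $u$, so $d_j=u_j^+-u_j^-$ satisfies $0\le d_j\le1$ and $\pi(d_j)\le1/N$.

The brackets with endpoints $Au_j^\pm$ cover $\mathcal F_\mu$, and $\mu((Ad_j)^2)\le\mu(Ad_j)\le1/N$. The bracketing numbers of $\mathcal F_\mu$ are therefore polynomial, as are those of $\mathcal F_\nu$. This proves (Mar).

If $0\le v\le d_j$, dropping the two nonnegative terms of $D(v)$ gives $D(v)\ge-r\mu_m(Ad_j)-r\nu_n(Bd_j)$. Applying this to $u-u_j^-$ and $u_j^+-u$ yields
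$$\|D\|_{\mathcal F}\le\max_{j,\pm}|D(u_j^\pm)|+r\max_j\mu_m(Ad_j)+r\max_j\nu_n(Bd_j).$$
By (5), the first term has second moment at most $2NK^2/(m+n)$. Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbf E\,e^{m\mu_m(Ad_j)}\le e^{2m/N}$. Jensen's inequality then gives
$$\mathbf E\max_j\mu_m(Ad_j)\le\frac{\log N}m+\frac2N,$$
and likewise for $\nu_n$. Choose $N=\lceil r^{3/2}\rceil$. As $m,n\ge r^2$, all three terms are $o_P(1)$.

**Part 3.** By (1), $f=-\lambda\log\int e^{(g(y)-c(\cdot,y))/\lambda}\,d\nu(y)$ lies in $\mathcal C^s(\mathcal X)$, and so does $g$. Thus $\mathcal F\xi$ is bounded in $\mathcal C^s(\mathcal X^2)$, and $\mathcal F_\mu,\mathcal F_\nu$ are bounded in $\mathcal C^s(\mathcal X)$. This proves (Mar).

Choose $s'\in(l/2,s)$ and let $\mathcal H$ be the unit ball of $\mathcal C^{s'}(\mathcal X)$. Integrating first in $y$,
$$|D(u)-D(v)|\le2\,\|(u-v)\xi\|_{\mathcal C^{s'}}\;r\|\nu_n-\nu\|_{\mathcal H},$$
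and the last factor is $O_P(1)$. By Arzelà–Ascoli, $\mathcal F\xi$ has a finite $\varepsilon$-net in $\mathcal C^{s'}(\mathcal X^2)$ for every $\varepsilon>0$. Applying (5) on the net and letting $\varepsilon\downarrow0$ proves (Neg). $\square$

### 4.4 Proof of main results

From now on, $[\,\cdot\,]$ is taken with $(\mu',\nu')=(\mu_m,\nu_n)$ unless stated otherwise. By (1), the inner integrals in $[\xi-1]$ are averages of independent centered variables. Hence $\mathbf E[\xi-1]^2\le K^2(1/n+1/m)=K^2/r^2$. For uniformly bounded classes $\mathcal G$, inequality (7) therefore gives
$$\|Z-U\|_{\mathcal G}\le O_P(1)\,\sup_{u\in\mathcal G}[u\xi]+o_P(1).\tag{8}$$

**Lemma 10.** *Assume (Bal). Let $\mathcal G=\mathcal G_{m,n}$ be nonrandom classes of kernels with a common uniform bound. If $\|U\|_{\mathcal G}=o_P(1)$, then $\|Z\|_{\mathcal G}=o_P(1)$.*

*Proof.* We have $Z(1)=0$, and $U(1)=D(1)=o_P(1)$ by (5). Replacing $u$ by $u-\pi(u)$, we may assume that $\pi(u)=0$ on $\mathcal G$.

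Put $v_u=\int u(\cdot,y)\xi(\cdot,y)\,d\nu_n(y)$. By (8) and the symmetry between the samples, it suffices to show that $\sup_{\mathcal G}\mu_m(v_u^2)=o_P(1)$. The mean $\mu_m(v_u)=U(u)/r$ is uniformly $o_P(1)$, so only $\operatorname{Var}_{\mu_m}(v_u)$ needs a bound.

Take an independent copy $X'$ of the sample $X$ and independent uniform signs $\epsilon_i$. Let $(X_i^+,X_i^-)$ be $(X_i,X_i')$ if $\epsilon_i=1$ and $(X_i',X_i)$ otherwise. Let $U^\pm$ be the process $U$ computed from $(X^\pm,Y)$, and put
$$S(u)=U^+(u)-U^-(u)=\frac rm\sum_{i=1}^m\epsilon_i\big(v_u(X_i)-v_u(X_i')\big).$$
Fix $t>0$. Each of $(X^\pm,Y)$ has the law of $(X,Y)$. So there are measurable events $E$, with $\mathbf P(E)\to0$, outside which $\|S\|_{\mathcal G}\le2t$.

Let $\mathbf E'$ and $\mathbf P'$ integrate over $(X',\epsilon)$ only. For every $u\in\mathcal G$,
$$\mathbf E'S(u)^2=\frac{r^2}m\int\mu_m\big((v_u-v_u(x))^2\big)\,d\mu(x)\ge\frac{r^2}m\operatorname{Var}_{\mu_m}(v_u).$$
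Also $\mathbf E'S(u)^4\le C$, because $\mathbf E(\sum\epsilon_iz_i)^4\le3(\sum z_i^2)^2$ and $r^2\le m$. Applying (6) under $\mathbf P'$ to each $u$ gives
$$\frac{r^2}m\,\sup_{u\in\mathcal G}\operatorname{Var}_{\mu_m}(v_u)\le4t^2+C\,\mathbf P'(E)^{1/2}.$$
Here $\mathbf E\,\mathbf P'(E)=\mathbf P(E)\to0$ and $r^2/m\to1-\tau>0$. Since $t$ is arbitrary, the supremum is $o_P(1)$. $\square$

*Proof of Theorem 4.* By part 1 of Theorem 2, we may assume (Mar) and (Neg).

*Finite-dimensional distributions.* Fix $u$. By (5), $U(w_u)=D(w_u)=o_P(1)$. Lemma 10 with $\mathcal G=\{w_u\}$ gives $Z(w_u)=o_P(1)$. Hence, by (4),
$$Z(u)=r(\mu_m-\mu)(a_u)+r(\nu_n-\nu)(b_u)+o_P(1).$$
Since $r^2/m\to1-\tau$ and $r^2/n\to\tau$, the multivariate central limit theorem and (3) give the stated finite-dimensional limits.

*Equicontinuity.* By (Mar), $\mathcal F$ is totally bounded for
$$\rho_0(u,v)=\operatorname{Var}_\mu(Au-Av)^{1/2}+\operatorname{Var}_\nu(Bu-Bv)^{1/2}.$$
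Let $\delta_{m,n}\downarrow0$ and $\mathcal G=\{u-v:u,v\in\mathcal F,\ \rho_0(u,v)<\delta_{m,n}\}$. Uniformly on $\mathcal G$, the first two terms in (5) are $o_P(1)$ by (Mar), and the third is $o_P(1)$ by (Neg). Lemma 10 gives $\|Z\|_{\mathcal G}=o_P(1)$. As $Z$ is linear in $u$, this is asymptotic equicontinuity. $\square$

*Remark.* For the theorem of [AMR] exactly as printed, even Lemma 10 can be skipped. Under (Dnk), the pair $r(\mu_m-\mu,\nu_n-\nu)$ converges weakly in the total variation norm, by the identification of norms in Section 4.3. Theorem 7 shows that $Z$ is the image of this pair under the bounded linear map $\Phi'_{(\mu,\nu)}$, up to $O_P(1/r)$. The continuous mapping theorem finishes the proof.

### 4.5 Necessity of the negligibility condition

Nothing above depends on this subsection.

*Proof of Theorem 6.* **Reduction.** Fix a sequence satisfying (Bal). The sizes $m^\circ=\lfloor m/2\rfloor$ and $n^\circ=\lfloor n/2\rfloor$ satisfy it too. Adding two semimetrics, we obtain a totally bounded $\rho$ for which $Z$ is asymptotically equicontinuous along both sequences. Let $\delta_{m,n}\downarrow0$ and
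$$\mathcal G=\{u-v-\pi(u-v):u,v\in\mathcal F,\ \rho(u,v)<\delta_{m,n}\}.$$
It suffices to prove
$$\sup_{u\in\mathcal G}[u\xi]=o_P(1).\tag{9}$$
Indeed, (8) and $U(1)=o_P(1)$ then make $U$ asymptotically equicontinuous for $\rho$. By (5) and (Mar), $D$ is asymptotically equicontinuous for $\rho+\rho_0$. Since $D(u)=o_P(1)$ for each $u$, (Neg) follows.

**Subsampling.** Hats denote the objects $\pi,\xi,A,B,a_u,b_u,w_u$ formed from the pair $(\mu_m,\nu_n)$. Draw $m^\circ$ and $n^\circ$ observations without replacement, independently from the two samples. Let $\mu^\circ,\nu^\circ$ be their empirical measures and $\pi^\circ$ their EOT plan. Write $\mathbf E^\circ,\mathbf P^\circ$ for averages over the draws. For bounded $\phi$ and $m\ge2$,
$$\mathbf E^\circ\big((\mu^\circ-\mu_m)(\phi)\big)^2=\kappa_m\operatorname{Var}_{\mu_m}(\phi),\qquad\kappa_m=\frac{m-m^\circ}{m^\circ(m-1)}\in\Big[\frac1m,\frac3m\Big].\tag{10}$$
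The fourth moment is at most $C\|\phi\|_\infty^4/m^2$, since convex moments under sampling without replacement are at most those under sampling with replacement (Hoeffding, 1963, Theorem 4). The same statements hold for $\nu^\circ$.

By (4) with base pair $(\mu_m,\nu_n)$,
$$r(\pi^\circ-\hat\pi)(u)=S(u)+r\pi^\circ(\hat w_u),\qquad S(u):=r(\mu^\circ-\mu_m)(\hat a_u)+r(\nu^\circ-\nu_n)(\hat b_u).$$
The kernels $k=\hat w_u\hat\xi$ and $k=\hat\xi-1$ integrate to zero in each variable under $\mu_m$ and $\nu_n$. Write $[k]_\circ$ for the seminorm of the pair $(\mu^\circ,\nu^\circ)$. Applying (10) one variable at a time gives
$$\mathbf E^\circ[k]_\circ^2\le C/r^2,\qquad\mathbf E^\circ\big((\mu^\circ\otimes\nu^\circ)(k)\big)^2\le C/(mn).$$
So (7) yields $\mathbf E^\circ|r\pi^\circ(\hat w_u)|\le C/r$ for every $u\in\mathcal G$.

Unconditionally, the subsamples are i.i.d. samples of sizes $m^\circ$ and $n^\circ$. By the choice of $\rho$, therefore, $r\|\pi^\circ-\hat\pi\|_{\mathcal G}=o_P(1)$. Fix $t>0$ and measurable events $E$, with $\mathbf P(E)\to0$, outside which this quantity is at most $t$. By (10), (6) and Markov's inequality, every $u\in\mathcal G$ satisfies
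$$\frac{r^2}m\operatorname{Var}_{\mu_m}(\hat a_u)+\frac{r^2}n\operatorname{Var}_{\nu_n}(\hat b_u)\le\mathbf E^\circ S(u)^2\le4t^2+C\Big(\mathbf P^\circ(E)+\frac C{rt}\Big)^{1/2}.$$
Both variances are thus $o_P(1)$, uniformly on $\mathcal G$.

**Conclusion.** We have $\hat Au=\hat a_u+\hat A\hat b_u$, and the conditional expectation $\hat A$ does not increase variances. The mean $\mu_m(\hat Au)=Z(u)/r$ is also uniformly $o_P(1)$. The same reasoning applies to $\hat Bu$, so
$$\sup_{u\in\mathcal G}[u\hat\xi]^2=\sup_{u\in\mathcal G}\Big(\mu_m\big((\hat Au)^2\big)+\nu_n\big((\hat Bu)^2\big)\Big)=o_P(1).$$
Finally, Lemma 8 gives $[u(\xi-\hat\xi)]\le\sqrt2\,K^2\|u\|_\infty[\xi-1]$, which is uniformly $o_P(1)$. This proves (9). $\square$
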